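# Universal Online Learning with Gradient Variations without Smoothness: A Retroactive Mixing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhao and Zhou (2023) gave one algorithm whose regret scales with the gradient variation $V_T$ for strongly convex, exp-concave and convex losses. Their theorem and its later refinements require smooth losses. We remove this assumption. With at most two subgradient queries per round and no knowledge of the curvature, our algorithm has regret $O(\log(V_T+d))$, $O(d\log(2+V_T/d))$ and $O(\sqrt{V_T+d})$ for the three classes of Lipschitz losses in dimension $d$. These bounds contain no function of the horizon, not even an iterated logarithm. The first and third are optimal among deterministic algorithms with any constant number of queries per round. If the losses happen to be $L$-smooth, the same algorithm replaces $d$ by $\min\{d,L^2\}$ in those two bounds, without knowing $L$. The main idea is to mix two subgradients of each loss and to keep revising the mixing weight in later rounds. The revisions produce the cancellation that earlier analyses obtain from smoothness.

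## 1 Introduction

In online convex optimization (OCO), a learner plays $x_t$ in a compact convex set $\mathcal X\subseteq\mathbb R^d$ at each round $t\in[T]$ and then pays $f_t(x_t)$ for a convex loss $f_t$. Its performance is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

The classical rates are $O(\sqrt T)$ for convex losses (Zinkevich, 2003), and $O(d\log T)$ and $O(\log T)$ for exp-concave and strongly convex losses (Hazan et al., 2007). Each comes from a different algorithm, tuned for the worst case. We first recall how these limitations have been addressed, and then discuss the assumption that this progress relies on.

### 1.1 Adaptivity to Unknown Curvature and Gradient Variation

A *universal* algorithm attains all three rates without being told the class or its curvature (van Erven and Koolen, 2016; Wang et al., 2019; Yang et al., 2026). A *gradient-variation* bound (Chiang et al., 2012) replaces $T$ by

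$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

Zhang et al. (2022) combined the two properties for curved losses. Yan et al. (2023) covered all three classes, with rates $O(\log V_T)$, $O(d\log V_T)$ and $O(\sqrt{V_T\log V_T})$. Yan et al. (2024) and Zhao et al. (2025) improved the last rate to $O(\sqrt{V_T})$ under smoothness on an enlarged domain. Yu and Zhao (2026) obtained it under smoothness on $\mathcal X$ alone.

### 1.2 The Role of Smoothness

All these gradient-variation bounds deteriorate as the smoothness constant $L$ grows. Non-smooth losses have been treated through a known composite structure (Yang et al., 2014), or through implicit updates that optimize over an entire previous loss (Jacobsen and Cutkosky, 2022; Chen et al., 2024). Those methods need more than first-order feedback and do not give the three universal rates.

For first-order methods, smoothness is usually regarded as necessary (Chiang et al., 2012; Yang et al., 2014). Constant regret on a fixed loss would contradict the $\Omega(1/\sqrt T)$ lower bound for non-smooth optimization. That lower bound, however, needs the dimension to grow with $T$. For a fixed loss, the recent cutting-plane result of Gupta et al. (2026) gives regret $O(\sqrt d)$; see also Cai et al. (2026) and Sakaue (2026).

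This leaves room for a universal theorem without smoothness. Such a theorem has little slack, since even an additive $\log T$ would cancel the benefit of the two $\log V_T$ rates.

### 1.3 Our Contributions and Techniques

We prove that **dropping smoothness amounts to replacing $V_T$ by $V_T+d$** (Theorem 1). For exp-concave losses this does not change the order of the bound. For convex and strongly convex losses we show that the change is unavoidable (Theorem 2).

**Table 1.** Universal guarantees, with curvature, diameter and gradient bound treated as constants. The earlier gradient-variation results also suppress $L$ and $\log\log T$. The lower bounds concern deterministic learners and $T\ge V_T+d$.

| Work | Strongly convex | Exp-concave | Convex | Smoothness | Queries |
|---|---|---|---|---|---|
| Yang et al. (2026) | $\log T$ | $d\log T$ | $\sqrt T$ | none | 1 |
| Yan et al. (2023) | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T\log V_T}$ | on $\mathcal X$ | 1 |
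| Yan et al. (2024) | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | beyond $\mathcal X$ | 1 |
| Yu and Zhao (2026) | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | on $\mathcal X$ | 1 |
| **Theorem 1** | $\log(V_T+d)$ | $d\log(2+V_T/d)$ | $\sqrt{V_T+d}$ | **none** | $\le 2$ |
| **Theorem 2** (lower bound) | $\log(V_T+d)$ | – | $\sqrt{V_T+d}$ | none | $O(1)$ |

**Technical Contributions.** The first ingredient is *retroactive mixing*. Any convex combination of two linearizations of $f_t$ is a valid lower model of $f_t$, so the combination need not be fixed in round $t$. Revising it as the decisions move produces negative terms in exactly the directions in which the gradient jumped. The second ingredient is a correction with bounded slope and adaptive curvature. It lowers the cost of the jumps from $\sqrt d$ to $\log d$ under unknown strong convexity, without harming the convex bound.

We build on several earlier ideas:

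- Reweighting old linearizations is the principle of bundle methods (Kiwiel, 1983).
- Our key lemma adapts the self-normalized updates and trace potential of Cai et al. (2026), and the revocation of updates in Gupta et al. (2026). Those works concern online inverse optimization.
- Our ensemble uses MetaGrad-type surrogates (van Erven and Koolen, 2016; Wang et al., 2019) and a fixed-point optimism (Wei et al., 2016). A potential with a quadratic and an exponential part also appears in Yang et al. (2026).
- Correcting the gradient by a multiple of $x_t-x_{t-1}$ is used by Yu and Zhao (2026).

**Organization.** Section 2 fixes the setting, and Section 3 develops the algorithm and the main theorem. Section 4 examines the effect of more or fewer queries. Appendix A gives applications, and Appendices B and C contain the proofs.

## 2 Preliminaries

Norms are Euclidean, and $\|z\|_A^2=z^\top Az$. From here on, $O(\cdot)$ and $\lesssim$ hide only absolute constants. The symbol $\nabla f_t(x)$ denotes the subgradient that the oracle returns at $x$, and $V_T$ is defined with this selection. For example, if $f_t=r+\ell_t$ with a fixed, unknown, non-smooth $r$ and a fixed selection for $r$, then $V_T$ is the variation of the $\ell_t$ alone.

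**Assumption 1 (Boundedness).** $\mathcal X$ has diameter at most $D$, and $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$.

Let $L\in[0,\infty]$ be the smallest common Lipschitz constant of the maps $\nabla f_t$ on $\mathcal X$. **We allow $L=\infty$.** The learner knows $G$, $D$ and $T$. It uses $T$ only to set the number of base learners.

Write $\mathcal D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. Following Yan et al. (2023), we call $f$

- *$\lambda$-strongly convex* if $\mathcal D_f(u,x)\ge\frac\lambda2\|u-x\|^2$ for all $u,x\in\mathcal X$;
- *$\alpha$-exp-concave* if $\mathcal D_f(u,x)\ge\frac\alpha2\langle\nabla f(x),u-x\rangle^2$ for all $u,x\in\mathcal X$.

We take $\lambda\le G/D$ and $\alpha\le1/(GD)$, since a larger coefficient can be lowered to these values.

Except in the statements of Theorems 1 and 2, we normalize $G=D=1$. Dividing decisions by $D$ and losses by $GD$ achieves this, and maps $(\lambda,\alpha,L,V_T)$ to $(\lambda D/G,\ \alpha GD,\ LD/G,\ V_T/G^2)$.

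Fix a starting point $x_0\in\mathcal X$ and a best comparator $u$. Put

$$g_0=0,\qquad g_t=\nabla f_t(x_t),\qquad \delta_t=x_t-x_{t-1},\qquad y_t=x_t-u.$$

**A Brief Review of the Smooth Analysis.** Optimistic methods predict $g_t$ by $g_{t-1}$. For $t\ge2$, the prediction error splits as

$$g_t-g_{t-1}=v_t+k_t,\qquad v_t=g_t'-g_{t-1},\quad k_t=g_t-g_t',\quad g_t'=\nabla f_t(x_{t-1}).$$

The first part is controlled by the variation: $\widehat V:=\sum_{t\ge2}\|v_t\|^2\le V_T$. We call the second part the *jump*. Smoothness gives $\|k_t\|\le L\|\delta_t\|$, so a negative term $-\sum_t\|\delta_t\|^2$ cancels the jumps.

Without smoothness this fails. For $f_t(x)=|x|$, every crossing of the origin causes a jump of size 2, however short the step. The query $g_t'$, which also appears in smooth analyses (Orabona, 2019), lets us observe $v_t$ and $k_t$ separately and treat them differently.

## 3 Our Approach

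Section 3.1 builds a universal ensemble that pays only for prediction errors. Section 3.2 uses its freedom in the choice of optimism to cancel the jumps. Sections 3.3 and 3.4 give the algorithm and its guarantee.

### 3.1 A Universal Ensemble for Arbitrary Optimism

In round $t$ the ensemble receives an optimism $m_t\in\mathbb R^d$ and outputs $x_t$. It then receives a linear loss $m_t+n_t$, whose *residual* satisfies $\|n_t\|\le2$. The optimism may be arbitrarily large. Let $N_t=\sum_{s\le t}\|n_s\|^2$.

There is one convex base learner, with index $0$ and $\eta_0=0$. For each value in the pool $\{2^{-j}:2\le j\le2+\lceil\log_2T\rceil\}$, there are two more base learners with that value of $\eta_i$, one of type sc and one of type exp. Their regularizers are

$$Q_{t,i}(z)=\begin{cases}\sqrt{4+N_t}\,\|z-x_0\|^2,& i=0,\\ 16\eta_i\|z-x_0\|^2+2\eta_i\sum_{s\le t}\|n_s\|^2\|z-x_s\|^2,&\text{type sc},\\ 16\eta_i\|z-x_0\|^2+2\eta_i\sum_{s\le t}\langle n_s,z-x_s\rangle^2,&\text{type exp}.\end{cases}$$

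Let $A_{t,i}=\frac12\nabla^2Q_{t,i}$ and $\sigma_{t,i}=n_t^\top A_{t-1,i}^{-1}n_t$. Define

$$F_{t,i}(z)=\sum_{s\le t}\Big(\langle m_s+n_s,z-x_s\rangle+\tfrac12\sigma_{s,i}\Big)+Q_{t,i}(z).$$

The meta learner uses the potentials $\phi_0(R)=\max\{R,0\}^2$ and $\phi_i(R)=\eta_ie^{\eta_iR}$ for $i\ne0$.

Given an optimism $m$ in round $t$, let $z_i(m)$ minimize $F_{t-1,i}(z)+\langle m,z\rangle$ over $\mathcal X$, and let $M_i(m)$ be the minimum. Define the number $\zeta_t(m)$ and the output $X_t(m)$ by

$$\sum_i\phi_i\big(\zeta_t(m)-M_i(m)\big)=1+N_{t-1},\qquad X_t(m)=\sum_ip_iz_i(m),\tag{3.1}$$

where the weights $p_i\propto\phi_i'(\zeta_t(m)-M_i(m))$ sum to one. The first equation has a unique solution, because its left side increases strictly from $0$ to $\infty$ as a function of $\zeta_t(m)$.

**Lemma 1.** Suppose $x_t=X_t(m_t)$ for all $t$, and let $\mathrm{Lin}=\sum_t\langle m_t+n_t,y_t\rangle$. For every $\eta\in(0,1/4]$:

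(a) $\mathrm{Lin}\le3\sqrt{4+N_T}$;

(b) $\mathrm{Lin}\le8\eta\sum_t\|y_t\|^2+O\big(\eta^{-1}\ln(2+N_T)\big)$;

(c) $\mathrm{Lin}\le2\eta\sum_t\langle n_t,y_t\rangle^2+O\big(\eta^{-1}d\ln(2+N_T/d)\big)$.

### 3.2 Negative Terms for Cancelling the Jumps

At first we pass the whole prediction error to the ensemble. Once its accumulated square reaches $4d$, we pass only the variation part:

$$n_t=\begin{cases}g_t-g_{t-1},&t\le\tau,\\ v_t,&t>\tau,\end{cases}\qquad \tau=\min\big(\{t:N_t\ge4d\}\cup\{T\}\big).\tag{3.2}$$

Whether $t\le\tau$ is known at the start of round $t$. Writing $K=N_\tau$, we have

$$K\le8d,\qquad N_T\le K+\widehat V,\qquad\text{and, if }\tau<T,\quad K\ge4d\ \text{ and }\ \tau\ge d.\tag{3.3}$$

It remains to pay for the jumps after round $\tau$.

#### 3.2.1 Negativity from the Losses: Retroactive Mixing

Let $B_t=\mathcal D_{f_t}(u,x_t)$ and $B_t'=\mathcal D_{f_t}(u,x_{t-1})$. Both lie in $[0,2]$. By definition,

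$$f_t(x_t)-f_t(u)=\langle g_t,y_t\rangle-B_t.$$

Since $f_t(x_t)-f_t(x_{t-1})\le\langle g_t,\delta_t\rangle$, we also have

$$f_t(x_t)-f_t(u)\le\langle g_t',y_t\rangle+\langle k_t,\delta_t\rangle-B_t'.$$

Hence, for every $\theta\in[0,1]$,

$$f_t(x_t)-f_t(u)\le\langle g_t'+\theta k_t,y_t\rangle+(1-\theta)\langle k_t,\delta_t\rangle-\theta B_t-(1-\theta)B_t'.\tag{3.4}$$

We may therefore choose $\theta$ at the end of the game. For each $s>\tau$, the algorithm keeps a provisional weight $\theta_{s,t}$, and it reports every revision to the ensemble through the optimism.

Define the width

$$w_s=|\langle k_s,\delta_s\rangle|+|\langle k_s,\delta_{s+1}\rangle|.$$

Set $\theta_{s,s}=0$, and $\theta_{s,t}=\frac12+\frac14c_{s,t}$ for $t>s$. Here $c_{s,s+1}=0$, and for $t\ge s+2$,

$$c_{s,t}=\begin{cases}c_{s,t-1},&\text{if }w_s=0\text{ or }|c_{s,t-1}|=1,\\[2pt] \mathrm{clip}_{[-1,1]}\Big(\dfrac{\langle k_s,x_t-x_{s+1}\rangle}{8w_s}\Big),&\text{otherwise.}\end{cases}\tag{3.5}$$

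Thus the weight follows the decisions while they stay in a slab normal to $k_s$. It freezes permanently when they leave.

Lemma 3 below shows that the net cost of jump $s$, for $\tau<s<T$, is at most

$$\kappa_s=w_s\Big(1-c_{s,T}^2-\sum_{t=s+2}^T(c_{s,t}-c_{s,t-1})^2\Big).$$

A frozen jump has $\kappa_s\le0$. An unfrozen jump earns a negative term from every later movement along $k_s$. Since there are only $d$ independent directions, these terms pay for most of the later jumps.

**Lemma 2 (Key Lemma).** For every $\mathcal J\subseteq\{\tau+1,\dots,T-1\}$ and every $h>0$,

$$\sum_{s\in\mathcal J}\kappa_s\le\frac1h\sum_{s\in\mathcal J}\big(\|\delta_s\|^2+\|\delta_{s+1}\|^2\big)+2064\,dh.$$

The algorithm depends on neither $\mathcal J$ nor $h$, so the analysis can choose them according to the unknown curvature.

#### 3.2.2 Negativity from Corrections: Movement and Anchor

Two corrections cancel the movement in Lemma 2. The *movement correction* is $a_t\delta_t$, where

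$$a_t=\sqrt{4+N_{\min\{t-1,\tau\}}}.$$

It permits $h\approx d^{-1/2}$, so that the jumps cost $O(\sqrt d)$ in total.

Strongly convex losses call for a much smaller $h$, but a larger $a_t$ would spoil the convex bound. We therefore add an *anchor*, which has slope at most $\sqrt d$ and is sharply curved when the decisions concentrate.

Let $\bar x=\frac1\tau\sum_{t\le\tau}x_t$, $r_t=\|x_t-\bar x\|$ and $\ell=\ln(3d)$. For $\tau<t\le T+1$, define $b_t>0$ by

$$d\,b_t^2=1+\big(\text{sum of the $d$ largest of }r_{\tau+1}^2,\dots,r_{t-1}^2\big),$$

where the list is padded with zeros. Set

$$\rho_t=\frac{b_t}{\sqrt\ell},\qquad P_t(x)=\sqrt d\;\varphi(\|x-\bar x\|,\rho_t),\qquad\varphi(r,\rho)=r-\rho\ln\Big(1+\frac r\rho\Big).$$

For $t\le\tau$, set $P_t=0$.

### 3.3 Overall Algorithm

The optimism consists of the previous gradient, the two corrections and the revisions:

$$m_t=g_{t-1}+a_t\delta_t+\nabla P_t(x_t)-\nabla P_{t-1}(x_{t-1})+\sum_{\tau<s<t}(\theta_{s,t}-\theta_{s,t-1})k_s.\tag{3.6}$$

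> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Find a pair $(x_t,m_t)$ satisfying (3.6) and $x_t=X_t(m_t)$.
> 2. Play $x_t$ and query $g_t$.
> 3. If $t>\tau$, also query $g_t'$ and store $k_t$.
> 4. Form $n_t$ by (3.2) and update the ensemble.

**Step 1 is a convex problem and needs no query.** As a function of $x_t$, the right side of (3.6) is the gradient of a known, differentiable, strongly convex function $\Psi_t$ on $\mathbb R^d$. This function is the sum of a quadratic, the anchor, and one Huber function for each unfrozen jump.

Each $M_i$ is concave and continuously differentiable, with gradient $z_i$. Implicit differentiation of (3.1) gives $\nabla\zeta_t=X_t$. The hypograph of $\zeta_t$ is the convex set $\{(m,\zeta):\sum_i\phi_i(\zeta-M_i(m))\le1+N_{t-1}\}$. So $\zeta_t$ is concave, and it is Lipschitz because its gradient lies in $\mathcal X$.

The conjugate $\Psi_t^*$ is differentiable and superlinear. Hence the concave function $\zeta_t-\Psi_t^*$ has a maximizer $m_t$. Its optimality condition is $m_t=\nabla\Psi_t(X_t(m_t))$, which is what Step 1 requires. We assume that this problem is solved exactly.

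To state the regret decomposition, let

$$Y=\sum_{t=1}^T\|y_t\|^2,\qquad E=\sum_{t=1}^Ta_t\|\delta_t\|^2,\qquad B=\sum_{t=1}^TB_t+\sum_{t>\tau}B_t',$$

$$\Gamma=\sum_{t=1}^T\langle\nabla P_t(x_t)-\nabla P_{t-1}(x_{t-1}),u-x_t\rangle,\qquad\mathrm{Jump}=\Gamma+\sum_{\tau<s<T}\kappa_s.$$

**Lemma 3.** Algorithm 1 satisfies

$$\mathrm{Reg}_T\le\mathrm{Lin}+\mathrm{Jump}+\min\Big\{\sqrt K,\sqrt{Y\ln(1+K/4)}\Big\}-\frac E2-\frac B4+O(1).$$

**Lemma 4.** If $\tau=T$, then $\mathrm{Jump}=0$. Otherwise both of the following hold:

$$\text{(a)}\ \ \mathrm{Jump}\le\frac E4+O(\sqrt d),\qquad\qquad\text{(b)}\ \ \mathrm{Jump}\le O\big(\sqrt{(1+Y)\ln(3d)}\big).$$

### 3.4 Universal Regret Guarantees

**Theorem 1.** Suppose Assumption 1 holds, and let

$$W_T=V_T+\min\{dG^2,L^2D^2\},$$

where $L=\infty$ is allowed. Algorithm 1 makes at most two subgradient queries per round. Without knowing the class of the losses, $\lambda$, $\alpha$, $L$ or $V_T$, it guarantees

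$$\mathrm{Reg}_T\le\begin{cases}O\Big(\dfrac{G^2}{\lambda}\ln\Big(2+\dfrac{W_T}{G^2}\Big)\Big),&\lambda\text{-strongly convex losses},\\[8pt] O\Big(\dfrac d\alpha\ln\Big(2+\dfrac{V_T}{dG^2}\Big)\Big),&\alpha\text{-exp-concave losses},\\[8pt] O\big(D\sqrt{G^2+W_T}\big)-\dfrac G{4D}\displaystyle\sum_{t=2}^T\|x_t-x_{t-1}\|^2,&\text{convex losses}.\end{cases}$$

The same bounds hold with $\widehat V$ in place of $V_T$.

For smooth losses, Theorem 1 contains the rates of Yan et al. (2023, 2024) and Yu and Zhao (2026), including a negative stability term. Unlike those bounds, it stays finite as $L\to\infty$, and its exp-concave case does not involve $L$ at all. Since $K,\widehat V\le4T$, the proof also gives the three worst-case rates.

## 4 Gradient Query Complexity

We first show that no constant number of additional queries can remove the dimension term.

**Theorem 2.** Let $d\ge2$, and let $\mathcal X$ be a Euclidean ball of diameter $D$. Fix $V\ge0$ and put $n=\min\{T,\,d+V/G^2\}$. Consider a deterministic learner that, in each round, obtains values and subgradients of $f_t$ at $x_t$ and at up to $q-1$ further points. For every $\lambda\in[G/(D\sqrt n),\,G/D]$, there are $\lambda$-strongly convex losses that satisfy Assumption 1 and $V_T\le V$, and for which

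$$\mathrm{Reg}_T\gtrsim\frac{G^2}{q\lambda}\ln\Big(1+\frac{n\lambda^2D^2}{G^2}\Big).$$

The smallest admissible $\lambda$ gives $\Omega(GD\sqrt n/q)$ for convex losses. Every admissible $\lambda\ge G/(Dn^{1/4})$ gives $\Omega\big(\frac{G^2}{q\lambda}\ln n\big)$. For constant $q$, both match Theorem 1 with $L=\infty$, even if the learner is told $\lambda$ and $V$.

With a single query we can prove only a weaker result. Run the ensemble with $n_t=g_t-g_{t-1}$ and $m_t=g_{t-1}+2\delta_t$ in every round.

**Proposition 1.** This one-query variant has the three worst-case universal rates. For smooth losses it has the rates $\log V_T$, $d\log V_T$ and $\sqrt{V_T}$, with constants depending on $L$ and the curvature. For arbitrary convex losses satisfying Assumption 1,

$$\mathrm{Reg}_T\lesssim\sqrt{dV_T\ln(2+T/d)}+d\ln(2+T/d).$$

## 5 Conclusion

Universal gradient-variation regret does not require smoothness. Two subgradients per round give horizon-free bounds for all three classes, and the remaining dependence on the dimension is optimal for convex and strongly convex losses.

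Two questions remain open. The first is whether one query suffices for Theorem 1. The second concerns running time: Step 1 may involve up to $t$ stored jumps, so our rounds are more expensive than those of the algorithms for smooth losses.

## References

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
- S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. JMLR, 2024.
- C.-K. Chiang et al. Online optimization with gradual variations. COLT, 2012.
- A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
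- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- K. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. Mathematical Programming, 1983.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- S. Sachs, H. Hadiji, T. van Erven, C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. NeurIPS, 2022.
- S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
- V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NIPS, 2015.
- T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NIPS, 2016.
- G. Wang, S. Lu, L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. UAI, 2019.
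- C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. NIPS, 2016.
- Y.-H. Yan, P. Zhao, Z.-H. Zhou. Universal online learning with gradient variations: A multi-layer online ensemble approach. NeurIPS, 2023. arXiv:2307.08360.
- Y.-H. Yan, P. Zhao, Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. NeurIPS, 2024.
- T. Yang, M. Mahdavi, R. Jin, S. Zhu. Regret bounded by gradual variation for online convex optimization. Machine Learning, 2014.
- W. Yang, M. Schliserman, P. Zhao, T. Koren, L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2026.
- H. Yu, P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
- L. Zhang, G. Wang, J. Yi, T. Yang. A simple yet universal strategy for online convex optimization. ICML, 2022.
- P. Zhao, Y.-H. Yan, H. Yu, Z.-H. Zhou. Adaptivity and universality: Problem-dependent universal regret for online convex optimization. arXiv:2511.19937, 2025.
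- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Applications

### A.1 Stochastically Extended Adversarial Model

In the model of Sachs et al. (2022), $f_t$ is drawn from a distribution that may depend on $f_1,\dots,f_{t-1}$. Let $\mathbb E_t$ be the corresponding conditional expectation, and let $\bar g_t(x)=\mathbb E_t\nabla f_t(x)$. Define

$$\sigma_{1:T}^2=\mathbb E\sum_t\sup_x\mathbb E_t\|\nabla f_t(x)-\bar g_t(x)\|^2,\qquad\Sigma_{1:T}^2=\mathbb E\sum_{t\ge2}\sup_x\|\bar g_t(x)-\bar g_{t-1}(x)\|^2.$$

**Corollary 1.** Suppose the sampled losses satisfy Assumption 1 and belong to one of the three classes. Then $\mathbb E\,\mathrm{Reg}_T$ obeys the corresponding bound of Theorem 1, with the negative term dropped, $L=\infty$, and $V_T$ replaced by $\sigma_{1:T}^2+\Sigma_{1:T}^2$. Neither the samples nor their means need be smooth.

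*Proof.* The point $x_{t-1}$ is determined before $f_{t-1}$ and $f_t$ are drawn. Inserting $\bar g_t(x_{t-1})$ and $\bar g_{t-1}(x_{t-1})$ into $v_t$ gives $\mathbb E\widehat V\le6\sigma_{1:T}^2+3\Sigma_{1:T}^2$. The bounds are concave in $\widehat V$, so Jensen's inequality applies. ∎

### A.2 Two-player Zero-sum Games

**Corollary 2.** Consider the game $\min_x\max_{x'}\ r(x)+x^\top Ax'-r'(x')$, where $r$ and $r'$ are convex, possibly non-smooth, and accessed only through fixed subgradient selections. Suppose each player has dimension at most $d$, faces losses satisfying Assumption 1, and runs Algorithm 1. Then their regrets sum to $O(\sqrt d+\|A\|^2)$ for every $T$.

*Proof.* We use the cancellation argument of Syrgkanis et al. (2015). Let $S$ and $S'$ be the players' sums of squared movements. Their gradient variations are at most $\|A\|^2S'$ and $\|A\|^2S$. By Theorem 1, the sum of the regrets is at most $O(\sqrt d+\|A\|\sqrt{S+S'})-(S+S')/4$. Maximize over $S+S'$. ∎

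## B Proofs for Section 3

### B.1 Proof of Lemma 1

Let $R_{t,i}=-\min_{\mathcal X}F_{t,i}$. We prove by induction that

$$\sum_i\phi_i(R_{t,i})\le1+N_t.\tag{B.1}$$

For $t=0$ we have $R_{0,i}=0$, and the sum is $\sum_{i\ne0}\eta_i\le1$.

For the inductive step, abbreviate $z_i=z_i(m_t)$, $\zeta=\zeta_t(m_t)$ and $\widetilde R_i=\zeta-M_i(m_t)$.

**The optimism costs nothing.** Since $M_i(m_t)\ge-R_{t-1,i}+\langle m_t,z_i\rangle$, we have $\widetilde R_i-R_{t-1,i}\le\zeta-\langle m_t,z_i\rangle$. By (3.1), the induction hypothesis and convexity of $\phi_i$,

$$0\le\sum_i\big(\phi_i(\widetilde R_i)-\phi_i(R_{t-1,i})\big)\le\Big(\sum_i\phi_i'(\widetilde R_i)\Big)\big(\zeta-\langle m_t,x_t\rangle\big).$$

Hence $\langle m_t,x_t\rangle\le\zeta$.

**The residual.** Fix $i$ and $z\in\mathcal X$. Put

$$\omega_i=\langle n_t,x_t-z_i\rangle,\qquad\beta=\langle n_t,z-z_i\rangle,\qquad\chi=\|z-z_i\|_{A_{t-1,i}}^2.$$

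Optimality of $z_i$ gives $F_{t-1,i}(z)+\langle m_t,z\rangle\ge M_i(m_t)+\chi$. For all three types of learner,

$$Q_{t,i}(z)-Q_{t-1,i}(z)\ge2\eta_i(\beta-\omega_i)^2\ge\eta_i\omega_i^2-2\eta_i\beta^2.$$

Therefore

$$F_{t,i}(z)\ge-\widetilde R_i-\omega_i+\eta_i\omega_i^2+\big[\chi-2\eta_i\beta^2+\beta+\tfrac12\sigma_{t,i}\big].$$

We have $\beta^2\le\sigma_{t,i}\chi$. Also $\eta_i\sigma_{t,i}\le1/4$, because $A_{t-1,i}\succeq16\eta_iI$. So the bracket is at least $\chi/2-\sqrt{\sigma_{t,i}\chi}+\sigma_{t,i}/2\ge0$. This shows

$$R_{t,i}\le\widetilde R_i+\omega_i-\eta_i\omega_i^2.$$

For $i\ne0$, we have $|\eta_i\omega_i|\le1/2$. The inequality $e^{x-x^2}\le1+x$ on $[-\frac12,\frac12]$ gives

$$\phi_i(R_{t,i})\le\phi_i(\widetilde R_i)+\phi_i'(\widetilde R_i)\omega_i.$$

For $i=0$, the same inequality holds with the extra term $\omega_0^2\le\|n_t\|^2$. Finally, $\sum_i\phi_i'(\widetilde R_i)\omega_i=0$ by (3.1). Summing over $i$ proves (B.1).

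**The three bounds.** Since $-F_{T,i}(u)\le R_{T,i}$, every $i$ satisfies

$$\mathrm{Lin}\le R_{T,i}+Q_{T,i}(u)+\tfrac12\sum_t\sigma_{t,i}.\tag{B.2}$$

Because $\|n_t\|\le2$, the matrix $A_{t-1,i}$ dominates, for the three types respectively,

$$\sqrt{N_t}\,I,\qquad2\eta_i(4+N_t)I,\qquad2\eta_i\Big(4I+\sum_{s\le t}n_sn_s^\top\Big).$$

Consequently $\sum_t\sigma_{t,i}$ is at most

$$2\sqrt{N_T},\qquad\frac{\ln(1+N_T/4)}{2\eta_i},\qquad\frac{d\ln(1+N_T/(4d))}{2\eta_i}.$$

The first two follow by comparison with an integral. The third follows by telescoping $n^\top H^{-1}n\le\ln\frac{\det H}{\det(H-nn^\top)}$ and bounding the determinant through the trace.

By (B.1), $R_{T,0}\le\sqrt{1+N_T}$. So (B.2) with $i=0$ gives (a).

If $\eta\le(4+N_T)^{-1/2}$, then (a) gives $\mathrm{Lin}\le3/\eta$, which implies (b) and (c). Otherwise $\eta\ge1/(4T)$, so the pool contains some $\eta_i\in(\eta/2,\eta]$. For both learners with this value, (B.1) gives

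$$R_{T,i}\le\frac1{\eta_i}\ln\frac{1+N_T}{\eta_i}\lesssim\frac{\ln(2+N_T)}\eta.$$

Substituting into (B.2) proves (b) and (c). For (c) we also use $\ln(2+N_T)\le d\ln(2+N_T/d)$. ∎

### B.2 Proof of Lemma 2

Indices with $w_s=0$ or $|c_{s,T}|=1$ have $\kappa_s\le0$, so we discard them. For each remaining index, the clipping in (3.5) is never active. Hence

$$\kappa_s\le w_s-\sum_{t=s+2}^T\frac{\langle k_s,\delta_t\rangle^2}{64w_s}.\tag{B.3}$$

Split the remaining indices by parity. It suffices to prove the lemma with constant $1032$ for each of the two parts, which we again call $\mathcal J$. For $s\in\mathcal J$, define

$$H_s=\frac1hI+\sum_{j\in\mathcal J,\,j<s}\frac{k_jk_j^\top}{64w_j},\qquad\chi_s=\|\delta_s\|_{H_s}^2+\|\delta_{s+1}\|_{H_s}^2,\qquad\sigma_s=k_s^\top H_s^{-1}k_s.$$

For a fixed $j\in\mathcal J$, the pairs $\{s,s+1\}$ with $s\in\mathcal J$ and $s>j$ are disjoint subsets of $\{j+2,\dots,T\}$. Summing (B.3) therefore gives

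$$\sum_{s\in\mathcal J}\kappa_s\le\frac1h\sum_{s\in\mathcal J}\big(\|\delta_s\|^2+\|\delta_{s+1}\|^2\big)+\sum_{s\in\mathcal J}(w_s-\chi_s).$$

By Cauchy–Schwarz, $w_s^2\le2\sigma_s\chi_s$. So $w_s-\chi_s\le0$ whenever $\sigma_s\le w_s/2$.

Suppose instead that $\sigma_s>w_s/2$. By the Sherman–Morrison formula, adding $k_sk_s^\top/(64w_s)$ to $H_s$ lowers the trace of the inverse by

$$\frac{\|H_s^{-1}k_s\|^2}{64w_s+\sigma_s}\ge\frac{\sigma_s^2/4}{129\,\sigma_s}\ge\frac{w_s}{1032}.$$

Here we used $\sigma_s\le\|k_s\|\,\|H_s^{-1}k_s\|$ and $\|k_s\|\le2$. The trace starts at $dh$, never increases and stays positive. The widths of these indices thus sum to at most $1032\,dh$. ∎

### B.3 Proof of Lemma 3

Let $\tilde g_t=g_{t-1}+n_t$. This equals $g_t$ for $t\le\tau$ and $g_t'$ for $t>\tau$.

For rounds $s\le\tau$, use $f_s(x_s)-f_s(u)=\langle g_s,y_s\rangle-B_s$. For rounds $s>\tau$, use (3.4) with $\theta=\theta_{s,T}$. This weight lies in $[\frac14,\frac34]$ unless $s=T$, and in that round $B_T$ and $\langle k_T,\delta_T\rangle$ are at most 2. We obtain

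$$\mathrm{Reg}_T\le\sum_t\langle\tilde g_t,y_t\rangle+\sum_{\tau<s<T}\Big(\theta_{s,T}\langle k_s,y_s\rangle+|\langle k_s,\delta_s\rangle|\Big)-\frac B4+O(1).\tag{B.4}$$

Next, substitute (3.6) into $\mathrm{Lin}$, and write $y_t=y_s+(x_t-x_s)$ in the revision terms. This gives

$$\sum_t\langle\tilde g_t,y_t\rangle+\sum_{\tau<s<T}\theta_{s,T}\langle k_s,y_s\rangle=\mathrm{Lin}+\Gamma-\sum_ta_t\langle\delta_t,y_t\rangle-\sum_{\tau<s<T}J_s,\tag{B.5}$$

where

$$\begin{aligned}J_s&=\sum_{t=s+1}^T(\theta_{s,t}-\theta_{s,t-1})\langle k_s,x_t-x_s\rangle\\&=\theta_{s,T}\langle k_s,\delta_{s+1}\rangle+\frac14\sum_{t=s+2}^T(c_{s,t}-c_{s,t-1})\langle k_s,x_t-x_{s+1}\rangle.\end{aligned}$$

**The revisions.** For every $t\ge s+2$,

$$(c_{s,t}-c_{s,t-1})\langle k_s,x_t-x_{s+1}\rangle\ge8w_s(c_{s,t}-c_{s,t-1})c_{s,t}.$$

There are three cases to check:

- If the weight is already frozen, both sides vanish.
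- If no clipping occurs, the two sides are equal.
- If clipping occurs, then $c_{s,t}-c_{s,t-1}$ and $\langle k_s,x_t-x_{s+1}\rangle-8w_sc_{s,t}$ both have the sign of $c_{s,t}$.

Since $c_{s,s+1}=0$,

$$2\sum_{t=s+2}^T(c_{s,t}-c_{s,t-1})c_{s,t}=c_{s,T}^2+\sum_{t=s+2}^T(c_{s,t}-c_{s,t-1})^2.$$

It follows that $|\langle k_s,\delta_s\rangle|-J_s\le\kappa_s$.

**The movement correction.** We have $-2\langle\delta_t,y_t\rangle=\|y_{t-1}\|^2-\|y_t\|^2-\|\delta_t\|^2$ and $a_1=2$. Hence

$$-\sum_ta_t\langle\delta_t,y_t\rangle\le1+\frac12\sum_{t<T}(a_{t+1}-a_t)\|y_t\|^2-\frac E2.$$

The sum on the right is at most $a_T-a_1\le\sqrt K$. By Cauchy–Schwarz and $\|y_t\|\le1$, it is also at most $2\sqrt{Y\ln(1+K/4)}$, because

$$\sum_{t<T}(a_{t+1}-a_t)^2\le\sum_{t\le\tau}\frac{4\|n_t\|^2}{4+N_t}\le4\ln(1+K/4).$$

Combining these estimates with (B.4) and (B.5) proves the lemma. ∎

### B.4 Proof of Lemma 4

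The case $\tau=T$ is immediate, so assume $\tau<T$.

**The anchor.** At distance $r$ from $\bar x$, the Hessian of $\varphi(\|x-\bar x\|,\rho)$ has radial eigenvalue $\rho/(\rho+r)^2$ and tangential eigenvalue $1/(\rho+r)$. So on the segment $[x_t,x_{t+1}]$, the function $P_t$ is strongly convex with modulus

$$\mu_{t+1}=\frac{\sqrt d\,\rho_t}{(\rho_t+\max\{r_t,r_{t+1}\})^2}.$$

For $r\le1$, we also have $0\le\varphi(r,\rho)\le r$ and $-\partial_\rho\varphi(r,\rho)\le\ln(1+1/\rho)$. The sequence $\rho_t$ is nondecreasing. Summation by parts now gives

$$\begin{aligned}\Gamma&=\langle\nabla P_T(x_T),u-x_T\rangle+\sum_{t=\tau+1}^{T-1}\langle\nabla P_t(x_t),\delta_{t+1}\rangle\\&\le P_T(u)+\sum_{t=\tau+1}^{T-1}\big(P_t(x_{t+1})-P_{t+1}(x_{t+1})\big)-\frac12\sum_{t=\tau+2}^T\mu_t\|\delta_t\|^2\\&\le\sqrt d\,\|u-\bar x\|+\sqrt d\int_{\rho_{\tau+1}}^{\rho_T}\ln\Big(1+\frac1\rho\Big)\,\mathrm d\rho-\frac12\sum_{t=\tau+2}^T\mu_t\|\delta_t\|^2.\end{aligned}\tag{B.6}$$

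**Part (a).** Since $\rho_T\le\sqrt2$ and $\ln(1+1/\rho)$ is integrable at zero, (B.6) gives $\Gamma\le O(\sqrt d)$.

Apply Lemma 2 to all indices with $h=4/\sqrt d$. By (3.3), $a_t\ge2\sqrt d$ for $t>\tau$. Hence

$$\sum_s\kappa_s\le\frac{\sqrt d}2\sum_{t>\tau}\|\delta_t\|^2+O(\sqrt d)\le\frac E4+O(\sqrt d).$$

**Part (b).** Since $\tau\ge d$, Jensen's inequality gives $d\|u-\bar x\|^2\le\sum_{t\le\tau}\|y_t\|^2$. Together with $r_t^2\le2\|y_t\|^2+2\|u-\bar x\|^2$, this yields

$$d\,b_{T+1}^2\le1+2Y.\tag{B.7}$$

The integrand in (B.6) is at most $\ln(1+\sqrt{d\ell})\le\ell$. So the two positive terms of (B.6) sum to at most

$$\sqrt Y+\sqrt{d\ell}\,b_T\lesssim\sqrt{(1+Y)\ell}.$$

It remains to pay for the jumps with the negative term of (B.6). The first jump, if present, has $\kappa_{\tau+1}\le4$. For $\tau+2\le s<T$, set $h_s=4/\min\{\mu_s,\mu_{s+1}\}$. Then

$$\sum_s\frac{\|\delta_s\|^2+\|\delta_{s+1}\|^2}{h_s}\le\frac12\sum_{t=\tau+2}^T\mu_t\|\delta_t\|^2.\tag{B.8}$$

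The definition of $b_t$ implies

$$b_t^2\le b_{t+1}^2\le b_t^2+\frac1d\le2b_t^2,\qquad r_t^2\le b_t^2+d\,(b_{t+1}^2-b_t^2).$$

The last inequality holds because the $d$-th largest entry of the list defining $b_t$ is at most $b_t^2$. In particular, $b_{s-1},\dots,b_{s+2}$ are within a constant factor of each other. Using $\rho_t=b_t/\sqrt\ell\le b_t$, we obtain

$$h_s\lesssim\sqrt{\frac\ell d}\cdot\frac{b_s^2+r_{s-1}^2+r_s^2+r_{s+1}^2}{b_{s-1}}\lesssim\sqrt{\frac\ell d}\,\big(b_{T+1}+d\,(b_{s+2}-b_{s-1})\big).$$

Thus $h_s\le\bar h+\xi_s$, where for an absolute constant $C$,

$$\bar h=C\sqrt{\ell/d}\;b_{T+1},\qquad\xi_s=C\sqrt{d\ell}\,(b_{s+2}-b_{s-1}),\qquad\sum_s\xi_s\le3d\bar h.$$

We split the indices into two groups.

- If $\xi_s\le\bar h$, then $h_s\le2\bar h$. Apply Lemma 2 to these indices with $h=2\bar h$. Their total cost is at most their share of the left side of (B.8), plus $O(d\bar h)$.
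- If $\xi_s>\bar h$, then $h_s\le2\xi_s$, and
$$\kappa_s\le w_s\le2\|\delta_s\|+2\|\delta_{s+1}\|\le\frac{\|\delta_s\|^2+\|\delta_{s+1}\|^2}{h_s}+4\xi_s.$$

Adding the two groups and using (B.8),

$$\sum_{\tau<s<T}\kappa_s\le\frac12\sum_{t=\tau+2}^T\mu_t\|\delta_t\|^2+O(1+d\bar h).$$

By (B.7), $d\bar h\lesssim\sqrt{(1+Y)\ell}$. Adding (B.6) completes the proof. ∎

### B.5 Proof of Theorem 1

By (3.3), either $\mathrm{Jump}=0$ or $d\le K/4$. Lemmas 3 and 4 therefore give both

$$\mathrm{Reg}_T\le\mathrm{Lin}+O(\sqrt{1+K})-\frac E4-\frac B4\tag{B.9}$$

and

$$\mathrm{Reg}_T\le\mathrm{Lin}+O\big(\sqrt{(1+Y)\ln(2+K)}\big)-\frac E2-\frac B4.\tag{B.10}$$

Recall that $N_T\le K+\widehat V$, $K\le8d$ and $E\ge2\sum_t\|\delta_t\|^2$.

**A second bound on $K$ when $L<\infty$.** For $t\le\tau$ we have $a_t\ge\sqrt{N_t}$. For $2\le t\le\tau$ we have $\|n_t\|^2\le2\|v_t\|^2+2L^2\|\delta_t\|^2$. Hence

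$$\frac23K^{3/2}\le\sum_{t\le\tau}a_t\|n_t\|^2\le2(1+\widehat V)\sqrt{4+K}+2L^2E.$$

If $K\ge16(1+\widehat V)$, the first term on the right is at most $K^{3/2}/3$. In all cases, then,

$$K\le16(1+\widehat V)+(6L^2E)^{2/3}.\tag{B.11}$$

**Convex Functions.** By (B.9) and Lemma 1(a),

$$\mathrm{Reg}_T\le O\Big(\sqrt{1+\widehat V+K}\Big)-\frac E4.$$

We may bound $K$ by $8d$. If $L<\infty$, we may instead use (B.11), together with Young's inequality in the form $O(L^{2/3}E^{1/3})\le E/8+O(L)$. The better of the two choices gives

$$\mathrm{Reg}_T\le O\Big(\sqrt{1+\widehat V+\min\{d,L^2\}}\Big)-\frac E8.$$

This is the claim, since $E/8\ge\frac14\sum_t\|\delta_t\|^2$.

**Strongly Convex Functions.** Here $B/4\ge\lambda Y/8$. Lemma 1(b) with $\eta=\lambda/128$ gives

$$\mathrm{Lin}\le\frac{\lambda Y}{16}+O\Big(\frac{\ln(2+N_T)}\lambda\Big).$$

By the AM–GM inequality, the square-root term in (B.10) is at most $\lambda Y/16+O(\lambda^{-1}\ln(2+K))$. Hence

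$$\mathrm{Reg}_T\le O\big(\lambda^{-1}\ln(2+\widehat V+K)\big)-\frac E2.$$

Using $K\le8d$ gives $O(\lambda^{-1}\ln(2+\widehat V+d))$.

Now let $L<\infty$ and $Z=2+\widehat V+L^2$. If $\lambda\le Z^{-1/2}$, the convex bound already gives $O(1/\lambda)$. Otherwise $L^2E\le Z^{3/2}\lambda E$, so (B.11) gives $2+\widehat V+K\lesssim Z(1+\lambda E)$. Since $O(\ln(1+\lambda E))-\lambda E/2\le O(1)$, the regret is $O(\lambda^{-1}\ln Z)$.

**Exp-concave Functions.** We have $\langle n_1,y_1\rangle^2\le1$. For $t\ge2$,

$$\langle n_t,y_t\rangle=\begin{cases}\langle g_t,y_t\rangle-\langle g_{t-1},y_{t-1}\rangle-\langle g_{t-1},\delta_t\rangle,&t\le\tau,\\ \langle g_t',y_{t-1}\rangle-\langle g_{t-1},y_{t-1}\rangle+\langle v_t,\delta_t\rangle,&t>\tau.\end{cases}$$

Exp-concavity gives $\langle g_t,y_t\rangle^2\le2B_t/\alpha$ and $\langle g_t',y_{t-1}\rangle^2\le2B_t'/\alpha$. Therefore

$$\sum_t\langle n_t,y_t\rangle^2\le1+\frac{12B}\alpha+12\sum_t\|\delta_t\|^2.\tag{B.12}$$

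Lemma 1(c) with $\eta=\alpha/96$ now gives

$$\mathrm{Lin}\le\frac B4+\frac E8+O\Big(\frac d\alpha\ln\Big(2+\frac{8d+\widehat V}d\Big)\Big).$$

Substitute this into (B.9). Since $\sqrt{1+K}\lesssim d/\alpha$, the regret is $O\big(\frac d\alpha\ln(2+\widehat V/d)\big)$.

Finally, use $\widehat V\le V_T$ and undo the normalization. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

After normalization, $\mathcal X$ is the ball of radius $1/2$ about the origin. Put

$$\nu=\lambda^{-2}\in[1,n],\qquad\mathcal H(m)=\sum_{l=1}^m\frac l{(l+\nu)^2}.$$

We construct one instance that exploits the dimension and one that exploits the variation.

**A fixed loss.** We use a resisting oracle in the manner of Nemirovski and Yudin (1983), with weights chosen so that one function is hard at all times. By repeating queries, assume that each round has exactly $q$ queries, the first being $x_t$.

Let $m_1=\min\{T,\lfloor d/2\rfloor\}$ and $\gamma_l=1/(2(l+\nu))$. For orthonormal vectors $e_1,\dots,e_{m_1}$, define

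$$p_i=e_i+\sum_{l<i}\gamma_le_l,\qquad f(x)=\frac\lambda2\|x\|^2+\frac14\max_{i\le m_1}\langle p_i,x\rangle.$$

The oracle returns $\lambda x+p_i/4$ for the smallest maximizing index $i$. Since $\sum_l\gamma_l^2\le1/(4\nu)$, this vector has norm at most 1 on $\mathcal X$. Set $f_t=f$ for all $t$, so that $V_T=0$.

When the $j$-th query arrives, for $j\le m_1$, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the first $j$ query points. This is possible because $2j-1<d$.

The $j$-th query point $x$ is then orthogonal to every $e_l$ with $l\ge j$. So $\langle p_i,x\rangle=\langle p_j,x\rangle$ for all $i\ge j$. The oracle's answer thus depends only on $e_1,\dots,e_j$, and the construction is consistent. Moreover,

$$f(x)\ge\frac\lambda2\|x\|^2+\frac14\sum_{l<j}\gamma_l\langle e_l,x\rangle\ge-\frac1{32\lambda}\sum_{l<j}\gamma_l^2.$$

The point $z=-\frac1{4\lambda}\sum_{l\le m_1}\gamma_le_l$ has norm at most $1/8$. For every $i$,

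$$\sum_{l\ge i}\gamma_l^2\le\frac1{4(i+\nu-1)}\le\gamma_i,$$

and so $\langle p_i,z\rangle\le-\frac1{4\lambda}\sum_{l\le m_1}\gamma_l^2$. It follows that $f(z)\le-\frac1{32\lambda}\sum_{l\le m_1}\gamma_l^2$.

The $j$-th query therefore has suboptimality at least $\frac1{32\lambda}\sum_{l=j}^{m_1}\gamma_l^2$. At least $l/q$ of the first $l$ queries are played points, and every round has nonnegative suboptimality. Hence

$$\mathrm{Reg}_T\ge\frac{\mathcal H(m_1)}{128\,q\lambda}.$$

**Changing losses.** This instance follows the orthogonal adversary of Abernethy et al. (2008). Let $m_2=\min\{T,\lfloor V/4\rfloor\}$ and $\bar z_0=0$. For $t\le m_2$, choose a unit vector $e_t\perp\bar z_{t-1}$ with $\langle e_t,x_t\rangle\le0$. Set

$$\beta_t=\frac t{8\lambda(t+\nu)},\qquad z_t=\bar z_{t-1}+\beta_te_t,\qquad\bar z_t=\frac1t\sum_{s\le t}z_s,\qquad f_t(x)=\frac\lambda2\|x-z_t\|^2.$$

For $t>m_2$, set $f_t(x)=\frac\lambda2\|x-\bar z_{m_2}\|^2$.

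By orthogonality, $\|\bar z_t\|^2=\sum_{s\le t}\beta_s^2/s^2\le1/64$. All gradients thus have norm at most 1, and $V_T\le4m_2\le V$.

In round $t\le m_2$, the learner pays at least $\lambda\beta_t^2/2$. The minimum cumulative loss, attained at $\bar z_t$, grows by $(1-1/t)\lambda\beta_t^2/2$. Later rounds add nonnegative regret against $\bar z_{m_2}$. Hence

$$\mathrm{Reg}_T\ge\sum_{t\le m_2}\frac{\lambda\beta_t^2}{2t}=\frac{\mathcal H(m_2)}{128\lambda}.$$

**Combining the instances.** The number $m=\max\{m_1,m_2\}$ satisfies $m\ge n/11\ge\nu/11$. Therefore

$$\mathcal H(m)\ge\frac14\int_0^m\frac{x\,\mathrm dx}{(x+\nu)^2}=\frac14\Big(\ln\Big(1+\frac m\nu\Big)-\frac m{m+\nu}\Big)\gtrsim\ln\Big(1+\frac n\nu\Big).$$

One of the two instances gives the stated bound. ∎

### C.2 Proof of Proposition 1

Let $S=\sum_t\|\delta_t\|^2$ and $B=\sum_tB_t$. Telescoping the movement correction as in Appendix B.3 gives

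$$\mathrm{Reg}_T\le\mathrm{Lin}+1-S-B.\tag{C.1}$$

**Worst-case and smooth rates.** Apply Lemma 1 with the values of $\eta$ from Appendix B.5, using (B.12) for exp-concave losses. Then $\mathrm{Reg}_T+S/2$ is at most a constant times

$$\lambda^{-1}\ln(2+N_T),\qquad\alpha^{-1}d\ln(2+N_T/d),\qquad\sqrt{1+N_T}$$

in the three cases. The worst-case rates follow from $N_T\le4T$.

For smooth losses, substitute $N_T\le1+2V_T+2L^2S$ and maximize over $S\ge0$. The three bounds become

$$O\big(\lambda^{-1}\ln(2+V_T+L^2/\lambda)\big),\quad O\big(\alpha^{-1}d\ln(2+V_T/d+L^2/\alpha)\big),\quad O\big(\sqrt{1+V_T}+L^2\big).$$

**Non-smooth convex losses.** For any $x\in\mathcal X$, the subgradient inequalities at $x$ and at $x_t$ give

$$B_t\ge\langle g_t-\nabla f_t(x),x-u\rangle.$$

Let $\varepsilon_t=\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. Apply this inequality to $B_t$ with $x=x_{t-1}$, and to $B_{t-1}$ with $x=x_t$:

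$$\langle n_t,y_{t-1}\rangle\le B_t+\varepsilon_t,\qquad-\langle n_t,y_t\rangle\le B_{t-1}+\varepsilon_t.$$

Thus $|\langle n_t,y_t\rangle|\le B_t+B_{t-1}+\varepsilon_t+2\|\delta_t\|$ for $t\ge2$. Since $B_t\le2$,

$$\sum_t\langle n_t,y_t\rangle^2\le1+16B+4V_T+16S.$$

For every $\eta\le1/32$, Lemma 1(c) and (C.1) now give

$$\mathrm{Reg}_T\le8\eta V_T+O\big(\eta^{-1}d\ln(2+T/d)\big).$$

Optimizing over $\eta$ completes the proof. ∎
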